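# On Counting Strands That Have a Short Common Supersequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array-based DNA synthesizer with $q$ letters can write $n$ strands in $t$ steps exactly when they have a common supersequence of length $t$. The number of such $n$-tuples grows exponentially in $t$. Wang and Chin placed the base $\lambda$ of this growth between two bounds whose ratio is at least $2$. We determine $\lambda$ up to a factor that tends to $1$ whenever $q+n\to\infty$. For fixed $q\ge3$ and $n\to\infty$ we also estimate the count itself. Uniformly in $t\ge q$, it is $q!\,S_t^n\exp((1+o(1))t\theta_q^n+o(1))$, where $S_t$ is a partial sum of $q$-bonacci numbers and $\theta_q<1$ is explicit. Both results extend to unordered sets.

## I. Introduction

An array-based synthesizer offers the letters of a *master lineup* $M\in\Sigma^t$ one after another, and each of $n$ strands accepts or declines each letter. Its possible outputs are the $n$-tuples that have a common supersequence of length $t$. Write $N(t)$ for their number and $q=|\Sigma|\ge2$. The logarithm of $N(t)$ is the amount of information that the machine can write.

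A fixed lineup is well understood. The number of subsequences is largest for the *cyclic* lineups, which repeat a permutation of $\Sigma$; see Calabi and Hartnett [2] and Flaxman et al. [3]. The maximum is $S_t=F_q(0)+\dots+F_q(t)$, where $F_q$ is the $q$-bonacci sequence with $F_q(0)=1$ and zeros at negative indices. It grows like $\phi_q^t$, where $\phi_q>1$ solves $\sum_{i=1}^q\phi_q^{-i}=1$. Lenz et al. [4] identified $\log\phi_q$ as the information rate of synthesis. Moav et al. [5] recently extended this to machines that offer several letters at once, again computing rates for a fixed lineup. Makarychev et al. [6] studied the time needed to synthesize random strands in batches.

Wang and Chin [1] let the lineup vary. Their main result [1, Theorem 18] is that, for odd $n$ and $2\le p\le q$,
$$N(t)\ge(q+1-p)^tF_p(t+1)^n/2^t .$$
Together with their upper bound, it gives
$$\tfrac12\max_p\,(q+1-p)\phi_p^n\;\le\;\lambda\;\le\;q\phi_q^n,\qquad \lambda:=\lim_{t\to\infty}N(t)^{1/t}.\tag{1}$$
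We know of no later improvement. For fixed $n$ and large $q$, the two sides differ by a factor of about $2$. For fixed $q$ and large $n$, the left side is below the trivial bound $\phi_q^n$, which leaves a factor of $q$. This paper closes both gaps and covers the regimes between them.

### A. Problem statements

Let $[M]$ be the set of subsequences of $M$, including the empty one, and let $a(M)=|[M]|$. Let $U(t)$ count the sets of exactly $n$ strands that have a common supersequence of length $t$.

**Question 1.** What are the asymptotics of $N(t)$ and $U(t)$?

We reach the answer through five narrower questions.

**Question 2.** How much does $a(M)$ drop when $M$ departs from a cyclic lineup?

**Question 3.** Let $P(t)=\sum_{M\in\Sigma^t}a(M)^n$ count the outputs together with their lineups. What is $\mu:=\lim P(t)^{1/t}$?

**Question 4.** What is $\lambda$ when the alphabet is large?

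**Question 5.** How do $\lambda$ and $\mu$ compare for general $q$ and $n$?

**Question 6.** For a fixed alphabet and many strands, how much is gained by varying the lineup?

Sections II–VI take these in order. We find that $\mu$ is the spectral radius of an explicit matrix and equals $\phi_q^n((q-\log_2n)_++O(1))$. Our first main result, Theorem 15, states that
$$(1-Ce^{-n/2000})\,\mu\le\lambda\le\mu,\qquad \rho_n\,(q-C\log(qn))\le\lambda\le\rho_n\,q .$$
Here $C$ is an absolute constant and $\rho_n$ is a root of a polynomial whose coefficients are Stirling numbers. These bounds determine $\lambda$ asymptotically whenever $q+n\to\infty$. Our second main result, Theorem 16, estimates $N(t)$ for fixed $q\ge3$ as $n\to\infty$. It implies that $\lambda=\phi_q^n(1+(1+o(1))\theta_q^n)$.

Cutting a lineup in two shows that $a(VV')\le a(V)a(V')$ and that $N$ and $P$ are submultiplicative. So $\lambda$ and $\mu$ exist, and $N(t)\ge\lambda^t$ for every $t$. Every lower bound on $\lambda$ is therefore also a bound at finite length.

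Logarithms are natural unless a base is shown, $h$ is the binary entropy function, and $x_+=\max(x,0)$. We write $\phi=\phi_q$. The prefix of $M$ of length $s$ is $M_{\le s}$, and the rest of $M$ is $M_{>s}$.

## II. Answering Question 2

### A. Adding one letter

Call a word *tame* if it has no three equal consecutive letters.

**Lemma 7.** Let $d$ be the position of the first $c$ in $V$, with $d=\infty$ if there is none. Then $a(cV)\le(2-2^{-d})a(V)$. If $cV$ is tame, then $a(cV)\ge\frac43a(V)$. The mirror statements hold for $Vc$.

*Proof.* Exactly $a(V)$ subsequences of $cV$ start with $c$. Hence $a(cV)=2a(V)-m$, where $m$ counts the subsequences of $V$ that start with $c$. If $d<\infty$, then $m=a(V_{>d})\ge2^{-d}a(V)$. This proves the upper bound.

If $V$ starts with a letter other than $c$, at least $m$ of its subsequences start with that letter. So $m\le a(V)/2$ and $a(cV)\ge\frac32a(V)$, which also holds for empty $V$. In the remaining tame case, $V=cV'$ and $V'$ does not start with $c$. Then $m=a(V')\le\frac23a(V)$ by the case just treated. ∎

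### B. Ranks

We describe lineups by move-to-front coding [7]. Keep the alphabet in a list, with a fixed initial order. At time $s$, record the place $r_s$ of $M_s$ in the list, and then move $M_s$ to the front. The map from $M$ to its *rank word* $r_1\cdots r_t$ is a bijection onto $\{1,\dots,q\}^t$. The rank word $qq\cdots q$ gives a cyclic lineup. A rank below $q$ is called a *defect*.

Let $|u|$ be the sum of the entries of $u\in\mathbb R^q$. Define $q\times q$ matrices $B_1,\dots,B_q$ by
$$B_ru=(|u|,u_1,\dots,u_{r-1},u_{r+1},\dots,u_q).$$
Up to the order of the coordinates, these are the matrices associated with Arnoux–Rauzy words [8]. Put $W(M)=(q-1)a(M)+1$ and $W_t=(q-1)S_t+1$.

**Lemma 8.** We have $W(M)=\mathbf 1^\top B_{r_t}\cdots B_{r_1}\mathbf 1$. If $x,y$ are positive vectors and $x_1\ge\dots\ge x_q$, then $y^\top B_{r_t}\cdots B_{r_1}x$ is nondecreasing in each $r_s$. It is strictly increasing if $x_1>\dots>x_q$.

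*Proof.* Give the letter $c$ the value $1+(q-1)\cdot\#\{\text{subsequences that end in }c\}$. The values start at $1$, and their sum is $W(M)$. Appending $c$ replaces the value of $c$ by this sum and leaves the other values alone. Listing the values in move-to-front order gives the formula.

Each $B_r$ maps positive decreasing vectors to positive decreasing vectors, in both the weak and the strict sense. Also $B_{r+1}u-B_ru=(u_r-u_{r+1})e_{r+1}$, where $e_i$ is the $i$th unit vector. Monotonicity follows because $y^\top B_{r_t}\cdots B_{r_{s+1}}$ is positive. ∎

### C. The price of a defect

The matrix $B_q$ is primitive, with Perron root $\phi$. Its right and left Perron vectors are $v_i=\phi^{-i}$ and $\ell_i\propto\sum_{j=1}^{q+1-i}\phi^{-j}$. Scale $\ell$ so that $\ell^\top v=1$, which makes $\ell_q=1/\sum_{i=1}^q i\phi^{-i}$. By the Perron–Frobenius theorem,
$$B_q^m=e^{O(\xi^m)}\phi^m\,v\ell^\top\quad\text{entrywise for }m\ge q,\tag{2}$$
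where $\xi<1$ and the implied constant depend on $q$. An isolated defect of rank $q-1$ therefore multiplies $W$ by approximately
$$\theta=\theta_q:=\frac{\ell^\top B_{q-1}v}{\phi}=1-\frac{(\phi-1)\phi^{-q-1}}{\sum_{i=1}^q i\phi^{-i}} .\tag{3}$$
For example, $\theta_2=2/\sqrt5$, $\theta_3\approx0.95465$, and $\theta_4\approx0.98026$.

Call a lineup *standard* if the first occurrence of every letter has rank $q$. Every lineup is a relabeling of a standard one.

**Lemma 9.** There is $\kappa<1$, depending only on $q$, such that $W(M)\le\kappa W_t$ for every standard $M\in\Sigma^t$ that has a defect.

*Proof.* Let the first defect have rank $r$ and occur at time $s$. Put $u=B_q^{s-1}\mathbf 1$ and $y^\top=\mathbf 1^\top B_q^{t-s}$. The letter $M_s$ has appeared before, so $u_r>u_q$. Since $u/|u|\to v$ as $s\to\infty$, the ratio $(u_r-u_q)/|u|$ is bounded away from $0$. By (2), so is $\min_iy_i/\max_iy_i$.

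The vector $B_qu-B_ru$ is nonnegative and has sum $u_r-u_q$. So Lemma 8 gives
$$W(M)\le y^\top B_ru\le W_t-(u_r-u_q)\min_i y_i .$$
The claim follows because $W_t=y^\top B_qu\le2|u|\max_iy_i$. ∎

## III. Answering Question 3

In Sections III–V, all implied constants are absolute. For $n=1$, Question 3 asks for the mean number of subsequences of a random word, which is known [3], [9]. Kronecker powers are a standard way to handle power sums of matrix products; see, for example, [10].

**Proposition 10.** The number $\mu$ is the spectral radius of $\sum_{r=1}^qB_r^{\otimes n}$. If $k:=\lfloor\log_2n\rfloor\le q$, then
$$2^n(q-k-1)\le\mu\le2^n(q-k+3).\tag{4}$$
For all $q$ and $n$, we have $\mu\ge\phi^n$ and $\mu=\phi^n((q-\log_2n)_++O(1))$.

*Proof.* By Lemma 8, $\sum_MW(M)^n$ is the sum of the entries of $(\sum_rB_r^{\otimes n})^t$. Since $a\le W\le qa$, Gelfand's formula gives the first claim.

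*Upper bound.* Let $d_s$ be the distance from $s$ back to the previous occurrence of $M_s$, or $\infty$ if there is none. Lemma 7 gives
$$a(M)^n\le2^{nt}\prod_s\exp(-2^{k-d_s-1}).$$
Consider the window of the at most $k$ letters just before position $s$. Let $m_s$ be its length minus its number of distinct letters. Position $i$ and position $i-d_i$ lie together in at most $(k-d_i)_+$ windows, so $\sum_s m_s\le\sum_s(k-d_s)_+$. Hence
$$a(M)^n\le2^{nt}\prod_s\exp\bigl((k-d_s)_+-2^{k-d_s-1}-m_s\bigr).$$

Fix $M_{\le s-1}$ with $s>k$, and sum the $s$th factor over $M_s$. The letters in the window give distinct values $d_s\le k$. Together they contribute at most $e^{-m_s}\sum_{j\ge0}\exp(j-2^{j-1})<3e^{-m_s}$. Each of the other $q-k+m_s$ letters contributes at most $e^{-m_s}$. The total is at most
$$e^{-m_s}(q-k+3+m_s)\le q-k+3 .$$
Summing over $M_t,M_{t-1},\dots,M_{k+1}$ in turn proves the upper bound in (4).

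*Lower bound.* Assume $k<q$, and use only ranks above $k$. Let $u$ be the vector of values after $s\ge k$ steps. For $i\le k$ we have $u_i=W(M_{\le s-i})\ge2^{-i}|u|$, because $W$ at most doubles in each step. So $\sum_{r>k}u_r\le2^{-k}|u|$. Since $|B_ru|=2|u|-u_r$, Bernoulli's inequality gives
$$\sum_{r>k}|B_ru|^n\ge(2|u|)^n(q-k-n2^{-k-1})\ge(2|u|)^n(q-k-1).$$
Iterating this proves the lower bound in (4).

*The last claims.* The ratio $\mu/\phi^n=\lim_t\bigl(\sum_M(a(M)/S_t)^n\bigr)^{1/t}$ is at least $1$ and is nonincreasing in $n$. So it is enough to treat $n\le2^q$. In that range, the bound $2(1-2^{-q})\le\phi\le2$ of [11, Lemma 3.6] gives $(2/\phi)^n=1+O(2^{k-q})$. Now apply (4). ∎

## IV. Answering Question 4

### A. Schedules

A *schedule* is a word $Y_1\cdots Y_t$ whose letters are nonempty subsets of $\{1,\dots,n\}$. A schedule and a lineup produce an output: at time $s$, the strands in $Y_s$ accept $M_s$. Two schedules are *equivalent* if they differ by swaps of adjacent disjoint sets. The equivalence classes are the effective alignments of Dress et al. [12], who related their enumeration to Stirling numbers.

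Let $T(t)$ be the number of classes of length $t$. Call a schedule *normal* if it is lexicographically least in its class. Every factor of a normal schedule is normal, so $T$ is submultiplicative. Put $\rho_n=\lim T(t)^{1/t}$.

**Lemma 11.** The number $\rho_n$ is the largest real root of
$$\sum_{j=0}^n(-1)^j{n+1\brace j+1}z^{n-j},$$
where the braces are Stirling numbers of the second kind. Moreover,
$$\rho_n^t\le T(t)\le\rho_n^{t+1},\qquad 2^n\bigl(1-(3/4)^n\bigr)\le\frac{4^n-3^n}{2^n-1}\le\rho_n\le2^n .\tag{5}$$

*Proof.* The Cartier–Foata theorem [13] states that $\sum_tT(t)z^t=1/\sum_j(-1)^jm_jz^j$, where $m_j$ counts the sets of $j$ pairwise commuting letters. Here these are the families of $j$ disjoint nonempty subsets. Putting the uncovered elements in one block with a new element shows that $m_j={n+1\brace j+1}$. Pringsheim's theorem then identifies $\rho_n$.

Submultiplicativity gives $T(t)\ge\rho_n^t$. The full set $\{1,\dots,n\}$ takes part in no swap. Using it as a separator gives $T(t)^m\le T(m(t+1))$, and hence $T(t)\le\rho_n^{t+1}$.

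A schedule in which consecutive sets intersect is alone in its class. Such schedules are the walks in an undirected graph with loops, which has $2^n-1$ vertices and $4^n-3^n$ ordered adjacent pairs. Its spectral radius is at least its average degree. Finally, $T(t)\le2^{nt}$. ∎

The first values are $\rho_1=1$, $\rho_2=(3+\sqrt5)/2$, $\rho_3\approx6.03$, and $\rho_4\approx13.16$.

### B. The bounds

The lower bound below uses lineups with no nearby repeated letters, as in [1]. In place of the majority condition of [1], we use one schedule from each of many classes.

**Proposition 12.** We have $\rho_n(q-O(n+\log q))\le\lambda\le\rho_nq$.

*Proof.* Write $\rho=\rho_n$. After unused positions are dropped, every output comes from a lineup and a schedule of some length $m\le t$. Swapping adjacent disjoint sets, along with their letters, preserves the output. So $N(t)\le\sum_{m\le t}q^mT(m)$, which proves the upper bound.

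If $n=1$, then $\lambda=q$. Let $n\ge2$ and $p=\lceil C_0(n+\log q)\rceil$ for a large absolute constant $C_0$. We may assume $q>40p$, since otherwise the lower bound is trivial. Call a schedule *good* if

- (a) every pair $\{i,j\}$ is contained in at least one of any $p$ consecutive sets, and
- (b) every $j$ belongs to at least $p$ of any $20p$ consecutive sets.

*Counting good schedules.* For a given pair, there are $(\frac34 2^n-1)^p$ windows that violate (a). For a given $j$, the number of windows that violate (b) is at most
$$(2^{n-1}e^{h(1/20)})^{20p}\le(0.61\cdot2^n)^{20p}.$$
By (5) and the value of $\rho_2$, we have $\rho\ge0.65\cdot2^n$. We also have $\frac34 2^n-1\le0.99\rho$. For $n=2,3,4$ this follows by comparing $2,5,11$ with $\frac73,\frac{37}7,\frac{35}3$, and for $n\ge5$ it follows from $\rho\ge0.76\cdot2^n$.

In a normal schedule, the parts before and after a window are normal. So by (5), the number of normal schedules of length $q$ that are not good is at most $2qn^2\rho^{q+2}0.99^p$. For large $C_0$ this is at most $\rho^q/2$. Hence at least $\rho^q/2$ normal schedules of length $q$ are good.

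*The construction.* Concatenate such schedules to total length $t$, placing the full set after each one. The resulting schedules are pairwise inequivalent. They satisfy (a), and they satisfy (b) with $40p$ in place of $20p$. Combine them with all lineups in which any $40p$ consecutive letters are distinct. There are at least $(q-40p)^t$ such lineups. We claim that all the outputs are different.

Call two letter occurrences in different strands *twins* if they were written at the same time. Fix two strands. Suppose we have located their twins up to a pair written at time $s$, starting with $s=0$. Read the next $p$ letters of each strand, or all remaining letters if there are fewer. By (b), these were written during $(s,s+40p]$, so two of them are equal exactly when they are twins. By (a), the next pair of twins, if there is one, is among them. Thus the output determines all twins.

So the output determines which occurrences form each step. It also determines the order of any two steps that share a strand. Any two orderings of the steps that respect these constraints differ by swaps of adjacent disjoint steps. The schedule is therefore determined up to equivalence, and hence determined within our family. The schedule and the output then determine the lineup.

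This proves the claim, and so
$$\lambda\ge(q-40p)(\rho^q/2)^{1/(q+1)}\ge\rho\,(q-40p-n-1).\qquad∎$$

## V. Answering Question 5

### A. The intuition

Wang and Chin recover $M$ with the greedy majority algorithm (see also [14]). To make it succeed, they require a majority of the strands to accept every letter, which costs a factor of $2$ per step.

We let the strands be arbitrary and change who votes. Only the strands that have just accepted a letter take part. The rest of such a strand is a uniform subsequence of the rest of $M$, so its most likely first letter is the correct one. The vote is nearly always right unless $M$ has long runs, and those lineups can be discarded. Fano's inequality accounts for the remaining mistakes.

### B. The formal proof

Define $P^\circ(t)$ and $\mu^\circ$ like $P(t)$ and $\mu$, but with the sum restricted to tame lineups. The function $P^\circ$ is also submultiplicative.

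**Lemma 13.** We have $\mu^\circ\ge(1-0.93^n)\mu$.

*Proof.* In the proof of Lemma 8, appending $c$ adds the sum of the other values to the value of $c$. So $W(Vc^jV')$ is an affine function of $j\ge0$ with nonnegative coefficients. Consequently, adding a letter to a run of length at least $2$ multiplies $W$ by at most $3/2$.

Every lineup of length $t$ arises in this way from a tame lineup of some length $m\le t$. Each tame lineup of length $m$ yields at most $\binom tm$ lineups of length $t$. Therefore
$$P(t)\le q^n\sum_m\binom tm(3/2)^{n(t-m)}P^\circ(m),$$
and so $\mu\le\mu^\circ+(3/2)^n$. Finally, $\mu\ge\phi_2^n$ and $3/(2\phi_2)<0.93$. ∎

Say that $x\in[M]$ *stops at* $s$ if its leftmost embedding in $M$ uses position $s$. By convention, every $x$ stops at $0$. The part of $x$ embedded after $s$ is its *remainder*.

In the *vote at $s$*, each strand that stops at $s$ votes for the first letter of its remainder, if it has one. A letter with the most votes wins, and ties are broken by a fixed rule. The outcome depends only on $M_{\le s}$ and the strands.

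**Lemma 14.** Let $M\in\Sigma^t$ be tame, let $0\le s<t$, and let $n$ strands be drawn independently and uniformly from $[M]$. Each strand stops at $s$ with probability at least $1/4$. Given that it does, its remainder is uniform on $[M_{>s}]$. The vote at $s$ fails to elect $M_{s+1}$ with probability at most $qe^{-n/450}$.

*Proof.* The first two claims are trivial for $s=0$. For $s\ge1$, the strands that stop at $s$ are the words $yz$ with $y\in[M_{\le s}]\setminus[M_{\le s-1}]$ and $z\in[M_{>s}]$, and this factorization is unique. By Lemma 7, they number at least $\frac14a(M_{\le s})a(M_{>s})\ge\frac14a(M)$.

Exactly $a(M_{>s+1})\ge\frac12a(M_{>s})$ remainders start with $M_{s+1}$. The number that start with any other given letter is either zero or at most $a(M_{>s+2})\le\frac34a(M_{>s+1})$. So a strand votes for $M_{s+1}$ with probability $\alpha\ge\frac18$, and for a given rival with probability $\beta\le\frac34\alpha$. By the Chernoff bound, the rival gets at least as many votes with probability at most
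$$\inf_{z\ge1}(1-\alpha-\beta+\alpha/z+\beta z)^n=\bigl(1-(\sqrt\alpha-\sqrt\beta)^2\bigr)^n\le e^{-n/450}.$$
Take a union bound over the rivals. ∎

For any random lineup $M\in\Sigma^t$ and random tuple $X\in[M]^n$, the chain rule for entropy gives
$$\log N(t)\ge H(X)=H(M,X)-\sum_{s=0}^{t-1}H(M_{s+1}\mid M_{\le s},X).\tag{6}$$

**Theorem 15.** There is an absolute constant $C$ such that, for all $q\ge2$ and $n\ge1$,
$$(1-Ce^{-n/2000})\,\mu\le\lambda\le\mu,\tag{7}$$
$$\rho_n\,(q-C\log(qn))\le\lambda\le\rho_n\,q.\tag{8}$$
Consequently, as $q+n\to\infty$ in any manner,
$$\lambda=(1+o(1))\,\frac{\rho_n}{2^n}\,\mu .\tag{9}$$

*Proof.* The upper bounds follow from $N\le P$ and Proposition 12.

Suppose first that $q\le e^{n/1000}$. Choose $(M,X)$ uniformly from the $P^\circ(t)$ pairs with $M$ tame. Given $M$, the strands are independent and uniform on $[M]$. So the vote predicts $M_{s+1}$ with error probability at most $\epsilon=e^{-n/450+n/1000}$. Here $\epsilon<1/2$, because $e^{n/1000}\ge q\ge2$.

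By Fano's inequality, every term of the sum in (6) is at most $h(\epsilon)+\epsilon\log q=O(e^{-n/1000})$. With Lemma 13, this yields
$$\lambda\ge(1-O(e^{-n/1000}))\,\mu ,$$
which proves (7). Since $\mu\le2^nq$, it also yields $\lambda\ge\mu-O(2^n)$. By (4), $\lambda\ge2^n(q-\log_2n-O(1))$, a bound that is trivial when $\log_2 n>q$. This proves (8), because $\rho_n\le2^n$.

Suppose next that $q>e^{n/1000}$. Then $n=O(\log q)$, so Proposition 12 gives (8). Also $\log(qn)/q=O(e^{-n/2000})$. Hence (8) and (5) give $\lambda\ge(1-O(e^{-n/2000}))2^nq$, which implies (7).

For (9), pass to a subsequence on which either $n\to\infty$, or $n$ is constant and $q\to\infty$. In the first case, use (7) and $\rho_n/2^n\to1$. In the second case, use (8) and (4). ∎

The lower bound in (1) is at most $\mu/2$, by [1, Proposition 16]. Theorem 15 shows that the correct factor in place of $1/2$ is $\rho_n/2^n$. This factor exceeds $0.65$ for every $n\ge2$ and tends to $1$. For example, when $n=3$ and $q\to\infty$, the bounds (1) leave $\lambda/q$ between $4$ and $8$, whereas (8) gives $\lambda/q\to\rho_3\approx6.03$.

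## VI. Answering Question 6

In this section $q$ is fixed, and implied constants may depend on it. Every $o(\cdot)$ refers to $n\to\infty$ and is uniform in $t$. Recall $\theta$ from (3).

**Theorem 16.** Fix $q\ge3$. As $n\to\infty$, uniformly in $t\ge q$,
$$N(t)=q!\,S_t^n\exp\bigl((1+o(1))\,t\theta^n+o(1)\bigr),$$
and the same formula holds for $P(t)$. In particular, $\lambda=\phi^n(1+(1+o(1))\theta^n)$. The upper bounds also hold for $q=2$.

Since $N\le P$, we bound $P$ from above and $N$ from below. Put $\delta=\theta^n$. Choose $L=\lceil C_1\log n\rceil$, with $C_1$ so large that the error factor in (2) is $e^{O(n^{-2})}$ for all $m\ge L$.

### A. Upper bound

Consider the rank word of a standard lineup. A *gap* is a maximal run of at least $L$ copies of $q$. Deleting the gaps leaves *pieces*: a head, some clusters that lie between gaps, and a tail. The head and the tail are either empty or contain a defect. A cluster begins and ends with a defect. If there is no gap, the whole word is the only piece.

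Give a piece $w=w_1\cdots w_m$ the weight
$$\omega(w)=\frac{y^\top B_{w_m}\cdots B_{w_1}x}{y^\top B_q^mx}.$$
Here $x=v$ if a gap precedes the piece, and $x=\mathbf 1$ otherwise. Likewise $y=\ell$ if a gap follows it, and $y=\mathbf 1$ otherwise. If there are $k$ clusters, applying (2) to each gap and to $W_t$ gives
$$\frac{a(M)}{S_t}\le\frac{W(M)}{W_t}=e^{O((k+1)/n^2)}\prod_{\text{pieces }w}\omega(w).\tag{10}$$
We now sum $\omega^n$ over the possible pieces of each kind.

*Long pieces.* Suppose $(2j+1)L\le m<(2j+3)L$ with $j\ge2$. Cut $w$ into blocks of length $L$. Each full block contains a defect. Keep one defect in each of the blocks $2,4,\dots,2j$ and raise it to $q-1$. Raise every other rank to $q$. By Lemma 8 and (2), $\omega(w)\le\theta^je^{O(j/n^2)}$. So for large $n$, the pieces of length at least $5L$ contribute at most
$$\sum_{j\ge2}q^{(2j+3)L}(2\delta)^j=o(\delta),$$
because $q^L=n^{O(1)}$.

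*Short pieces.* There are only $n^{O(1)}$ pieces of length below $5L$. A whole word, head, or tail that contains a defect has weight at most $\kappa$. For a whole word this is Lemma 9. For a head, append $g$ copies of $q$, apply Lemma 9, and let $g\to\infty$. For a tail, prepend the copies instead. These pieces therefore contribute $o(1)$.

The cluster consisting of the single rank $q-1$ has weight $\theta$. Every other cluster can be raised either to the single rank $q-2$, or to two ranks $q-1$ separated by $d\ge0$ copies of $q$. By the strict part of Lemma 8, each of these has weight below $\theta$. The weights of the second kind tend to $\theta^2$ as $d\to\infty$, so all of them are at most some $\theta'<\theta$. Hence the sum of $\omega^n$ over all clusters, short or long, is $(1+o(1))\delta$.

A rank word with a gap is determined by its head, its tail, its clusters, and their starting positions. Each standard lineup has at most $q!$ relabelings. So (10) gives
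$$\frac{P(t)}{q!\,S_t^n}\le(1+o(1))\sum_k\binom tk\bigl((1+o(1))\delta\bigr)^k\le\exp\bigl((1+o(1))t\delta+o(1)\bigr).$$
The defect-free word and the words without a gap are absorbed in the term $k=0$.

### B. Lower bound when $t\delta\le1/n$

There are $q!$ cyclic lineups. Suppose that two of them, $M$ and $M'$, first differ at position $s$; then $s<q$. The set $[M]$ has $S_{t-s}\ge2^{-q}S_t$ members that begin with $M_{\le s}$. The set $[M']$ has at most $S_{t-s-1}\le\frac34S_{t-s}$ such members. Therefore
$$|[M]\cap[M']|\le(1-2^{-q-2})S_t.\tag{11}$$
Inclusion–exclusion gives $N(t)\ge(1-o(1))q!S_t^n$, which is enough in this range.

### C. Lower bound when $t\delta>1/n$

Now $t$ is exponentially large in $n$. We apply (6) to a lineup with sparse random defects.

*The random lineup.* Cut the positions into $\lfloor t/n\rfloor$ blocks of length $n$ and a leftover part. A position is *eligible* if it lies in a block and is not among the first or last $L$ positions of that block. Allow any initial order of the list. In each block, allow at most one defect, which must be eligible and have rank $q-1$. Allow no other defects. Different choices give different lineups, and all of them are tame.

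Give each such lineup with $k$ defects the probability $\delta^k/(q!Z)$, where
$$Z=(1+(n-2L)\delta)^{\lfloor t/n\rfloor}=\exp((1+o(1))t\delta).$$
Each position is then a defect with probability at most $\delta$. Given $M$, choose $X$ uniformly from $[M]^n$.

By (2), $W(M)/W_t=\theta^ke^{O((k+1)/n^2)}$. Since $W(M)>t>n^2$, the same estimate holds for $a(M)/S_t$. Hence
$$H(M,X)=\log(q!\,S_t^nZ)+O((t\delta+1)/n).$$

In the sum in (6), the first $q$ terms are $o(1)$ by Lemma 14 and Fano's inequality. A later term vanishes unless $s+1$ is eligible. It remains to show that each eligible term is $o(\delta)$. The vote alone raises too many false alarms for this, so we confirm its verdict with a second test.

*The second test.* Fix an eligible position $s+1$. Let $c_1,\dots,c_q$ be the list after time $s$, which is determined by $M_{\le s}$. If none of $s+1,\dots,s+L$ is a defect, the next $L$ letters of $M$ agree with
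$$\sigma=(c_q\,c_{q-1}\,c_{q-2}\cdots c_1)^\infty .$$
If $s+1$ is a defect, they agree with
$$\sigma'=(c_{q-1}\,c_q\,c_{q-2}\cdots c_1)^\infty .$$

Fix $K$ and a word $y\in\Sigma^K$. Let $\tau\le qK$ be the length of the shortest prefix of $\sigma$, respectively $\sigma'$, that contains $y$ as a subsequence. For large $n$, a uniform member of $[M_{>s}]$ begins with $y$ with probability $a(M_{>s+\tau})/a(M_{>s})$. The rank word of the reversal of $M_{>s}$ ends with $L-q$ copies of $q$. So by Lemma 8 and (2), this probability tends to $\phi^{-\tau}$, uniformly in $M$ and $s$.

The limit is the law of a Markov chain that moves $i$ places along the cycle with probability $\phi^{-i}$, for $1\le i\le q$. The transition from $c_q$ to $c_{q-1}$ has probability $\phi^{-1}$ for $\sigma$ and $\phi^{-(q-1)}$ for $\sigma'$. These differ because $q\ge3$.

Put $\eta=(\theta^2/2)^{16}$. By the ergodic theorem for finite Markov chains, there are $K$ and $E\subseteq\Sigma^K$ such that $E$ has probability below $\eta$ for the first chain and above $1/2$ for the second. By relabeling, $K$ depends only on $q$. For large $n$, the same two inequalities hold for the actual laws.

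Declare a defect at $s+1$ if both of the following occur:

- the vote at $s$ elects $c_{q-1}$;
- at least $n/16$ strands stop at $s$ and have a remainder that begins with a word of $E$.

*The error probability.* Condition on $M$. If none of $s+1,\dots,s+L$ is a defect, the second event has probability at most $2^n\eta^{n/16}=\delta^2$.

The other lineups have total probability at most $L\delta$. For them, an error requires either a wrong vote, or a defect at $s+1$ together with a failure of the second event. If $s+1$ is a defect, each strand qualifies for the second event with probability at least $1/8$, by Lemma 14. Hoeffding's inequality then bounds the probability of failure by $e^{-n/128}$.

The total error probability is therefore at most
$$\epsilon=\delta^2+L\delta\,(qe^{-n/450}+e^{-n/128}).$$
Given $M_{\le s}$, the letter $M_{s+1}$ has two possible values. By Fano's inequality, its conditional entropy in (6) is at most $h(\epsilon)=O(n\epsilon)=o(\delta)$. This completes the proof of Theorem 16. ∎

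### D. Unordered sets

**Corollary 17.** For all $q\ge2$ and $n\ge1$, we have $U(t)^{1/t}\to\lambda$ as $t\to\infty$. For fixed $q\ge3$ and $n\to\infty$, uniformly over all $t$ with $S_t\ge n$,
$$U(t)=q!\binom{S_t}{n}\exp\bigl((1+o(1))\,t\theta^n+o(1)\bigr).$$

*Proof.* Take two letters $b\ne c$ and prefix the $j$th strand with $b^jc$. This shows that $U(t)\le N(t)\le U(t+n+1)$, which proves the first claim.

For the second claim, note that $S_t\ge n$ forces $t\ge q$ when $n$ is large. For $m\le S_t$ we have $\binom mn\le(m/S_t)^n\binom{S_t}n$. Hence $U(t)\le\binom{S_t}nP(t)/S_t^n$, which gives the upper bound. If $t\delta\le1/n$, the same inequality and (11) give the lower bound by inclusion–exclusion.

If $t\delta>1/n$, apply Theorem 16 to $n-1$ strands. The number of outputs with a repeated strand is at most
$$n^2q!\,S_t^{n-1}\exp(2t\theta^{n-1}+1).$$
This is $o(S_t^n)$, because $S_t\ge(4/3)^t$ and $t>n$. So $U(t)=(1-o(1))N(t)/n!$, and the lower bound follows from $S_t^n/n!\ge\binom{S_t}n$. ∎

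Thus, for fixed $q\ge3$ and $n\to\infty$, the cyclic lineups produce almost all possible outputs if and only if $t\theta_q^n\to0$. For the DNA alphabet, the threshold is $n=\log t/\log(1/\theta_4)\approx50.15\log t$.

## VII. Conclusion

We determined the growth rate of the number of outputs of a synthesizer up to a factor $1+o(1)$ whenever the alphabet or the number of strands is large. For a fixed alphabet of at least three letters, we also found the leading term of the gain from varying the lineup.

Each question contributed one tool. For Questions 2 and 3, move-to-front ranks made the number of subsequences monotone and gave a matrix for $\mu$. For Question 4, swaps of disjoint steps accounted for almost all of the loss from forgetting the lineup. For Question 5, a restricted vote replaced the majority constraint. For Question 6, the gain came from isolated defects, which can be detected because they change the cyclic order.

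Three limitations remain. We do not determine $\lambda$ exactly for any fixed $q$ and $n\ge2$. The constants in Theorem 15 are not optimized, so we claim no numerical gain when $q$ and $n$ are both small. For $q=2$, a defect does not change the cyclic order, and we prove only the upper bound of Theorem 16.
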